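# Necessary and sufficient conditions for the equivalence of Bayesian and classical estimators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bosq and Ruiz-Medina (2014) studied sufficient conditions for conjugate Bayes estimators of an infinite-dimensional parameter to have the same asymptotic risk as the classical estimators. Here, exact conditions are obtained without conjugacy. For the mean of a Hilbert valued Gaussian variable with known covariance operator, we allow arbitrary independent priors on the coordinates in the eigenbasis. The risk of the posterior mean is bounded above and below in terms of prior masses of intervals. This characterizes, at each value of the mean, the priors for which the posterior mean and the sample mean differ by $o(n^{-1/2})$ in quadratic mean. In a fixed basis, no product prior on the space is efficient at every mean for all positive, nonincreasing, summable eigenvalue sequences, whereas an explicit block prior is. For Poisson intensities, and for covariance eigenvalues with known eigenvectors, exact conditions are given for independent priors whose densities on the logarithmic scale are positive and log-concave.

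**AMS subject classifications:** Primary 62G20, 62C10; secondary 62F15.

**Keywords and phrases:** Asymptotic efficiency, doubling condition, Hilbert valued Gaussian random variable, Hilbert valued Poisson process, posterior mean.

## 1. Introduction

In regular parametric models the prior has no first-order effect on the Bayes estimator. In function spaces the prior can matter asymptotically (see Freedman [9]). Bosq and Ruiz-Medina [4] compared componentwise Bayesian and classical estimators of three parameters: the intensity of an $l^2$ valued Poisson process, and the mean and covariance operator of a Hilbert valued Gaussian variable. They proposed sufficient conditions, on conjugate priors, for the normalized risks to have the same limit. Autoregressive processes were later considered in [16].

For the Gaussian mean, related results have been obtained in the white noise framework. Gaussian priors are analyzed in [13]. Castillo and Nickl [7] prove Bernstein–von Mises theorems and efficiency of the posterior mean in weak Hilbert norms, for non-conjugate product priors whose scales dominate the true coefficients. Adaptive priors are treated by Ray [14], and heavy-tailed priors by Agapiou and Castillo [1]. See also [2, 3] for contraction rates and [15] for real valued functionals. These works give sufficient conditions or study particular families. In dimension one, Hartigan [12] characterized the priors with asymptotically normal posterior.

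The main result of this paper, Theorem 2, concerns the Gaussian mean $\theta$, with known covariance eigenvalues $\lambda_j>0$ and arbitrary independent priors $\pi_j$ on the coordinates $\theta_j$. Put $F_j(r)=\pi_j([\theta_j-r,\theta_j+r])$ and

$$\rho_j(n)=\sup\left\{r>0:\ F_j(2r)>3e^{nr^2/\lambda_j}F_j(r)\right\},\qquad \sup\emptyset=0. \tag{1}$$

We prove that the Bayes estimator and the sample mean differ by $o(n^{-1/2})$ in quadratic mean if and only if every $\pi_j$ is locally uniform at $\theta_j$ and $n\sum_j\rho_j(n)^2\to0$. Finite-sample upper and lower risk bounds are also given. Theorem 2 contains Theorem 3 of [4], and weakens the assumptions of [7] for efficiency of the posterior mean (Remark 2).

For symmetric unimodal scale families with regular tails, Theorem 3 gives an explicit criterion for equivalence at every $\theta$. The difficulty of choosing a prior without knowing the $\lambda_j$ is pointed out in [4, Remark 1]. For a given basis and ordered eigenvalues, Theorem 4 shows that no product prior works for all spectra, and constructs a block prior that does.

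Theorems 1 and 5 treat the Poisson and covariance models under a log-concavity assumption that covers the priors of [4]. They give necessary and sufficient conditions, both at a given parameter and on the whole parameter space. Theorem 5 also corrects Theorem 4 of [4], whose assumption is not sufficient (Remark 3).

Several ideas come from earlier work. Local uniformity is taken from [12]. Ratios of prior masses of balls are used for upper bounds in [11] and for lower bounds in [6]. Integration by parts in the natural parameter goes back at least to [8]. Blocks of logarithmic length appear in [5], and block priors in [10], in connection with adaptive rates.

Section 2 fixes the definitions. Sections 3, 4 and 5 deal with the Poisson intensity, the Gaussian mean and the covariance operator. Examples are given in Section 6, and comments in Section 7.

## 2. Componentwise estimation in Hilbert spaces

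The parameter $\theta$ is identified with its coordinates $(\theta_j)$ in a given orthonormal basis. Squared norms are sums of squared coordinates, and may be infinite. In each model the classical estimator $\hat\theta_n$ satisfies $nE(\hat\theta_{jn}-\theta_j)^2=w_j$, with $\sum_jw_j<\infty$. Given priors $\pi_j$, not depending on $n$, the componentwise Bayes estimator $\tilde\theta_n$ is the sequence of posterior means. Risks are computed under the fixed true parameter.

Following [4], the two estimators are *equivalent at $\theta$* if

$$nE\|\tilde\theta_n-\theta\|^2\to\sum_jw_j .$$

We call them *strongly equivalent at $\theta$* if $nE\|\tilde\theta_n-\hat\theta_n\|^2\to0$. By Minkowski's inequality, strong equivalence implies equivalence. Write

$$\mathcal E=\limsup_n nE\|\tilde\theta_n-\theta\|^2-\sum_jw_j .$$

**Lemma 1.** *Let $\tilde\theta_n$ be any estimator such that*

$$nE(\tilde\theta_{jn}-\hat\theta_{jn})^2\to0\quad\text{for every } j. \tag{2}$$

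*Then*

$$\mathcal E=\lim_{J\to\infty}\limsup_n\ n\sum_{j>J}E(\tilde\theta_{jn}-\theta_j)^2, \tag{3}$$

*and each of the two kinds of equivalence holds if and only if $\mathcal E=0$.*

**Proof.** By (2), $nE(\tilde\theta_{jn}-\theta_j)^2\to w_j$ for each $j$, which gives (3). Equivalence implies $\mathcal E=0$. If $\mathcal E=0$, strong equivalence follows from (2), (3) and the bound $nE(\tilde\theta_{jn}-\hat\theta_{jn})^2\le2nE(\tilde\theta_{jn}-\theta_j)^2+2w_j$. ∎

The lemma also holds with a continuous time $T$ in place of $n$. We shall often use the *likelihood ratio comparison*: if the ratio $q_1/q_0$ of two probability densities on an interval is nondecreasing, then $\int\phi q_1\ge\int\phi q_0$ for all nondecreasing integrable $\phi$. The letters $c,c'$ denote positive constants that may change from line to line.

## 3. Estimation and prediction of an $l^2$ valued Poisson process

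Let $M_T=(N_{T,j})_{j\ge1}$ consist of independent Poisson processes with intensities $\lambda_j>0$, where $\sum_j\lambda_j<\infty$. The classical estimator is $\hat\lambda_T=M_T/T$, and $w_j=\lambda_j$. The error of a plug-in predictor of $E(M_{T+h}\mid M_T)=M_T+h\lambda$ is $h$ times the estimation error. The results below therefore apply to prediction too.

### 3.1. The Bayesian estimator

**Assumption B1.** Under $\pi_j$, the variable $\log\lambda_j$ has density $e^{-V_j}$, where $V_j:\mathbb R\to\mathbb R$ is convex.

Gamma, inverse Gamma, lognormal, Weibull and half-Cauchy priors satisfy B1. We write $V_j'$ for the right derivative. For $x\ge0$, define a probability density $q_x$ and a function $m_{jT}$ by

$$q_x(y)\propto\exp\{Txy-Te^y-V_j(y)\},\qquad m_{jT}(x)=\int e^yq_x(y)\,dy .$$

The Bayes estimator is $\tilde\lambda_{jT}=m_{jT}(\hat\lambda_{jT})$.

**Lemma 2.** *Under B1, both $m_{jT}(x)$ and $x-m_{jT}(x)$ are nondecreasing in $x\ge0$. For fixed $j$ and $x>0$, $m_{jT}(x)-x=O(1/T)$.*

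**Proof.** The density $q_x$ is positive and log-concave, so $q_x'$ is integrable with integral zero. Hence

$$x-m_{jT}(x)=T^{-1}\int V_j'q_x .$$

Both monotonicity statements now follow by likelihood ratio comparison.

For $x>0$, write $q_x\propto fe^{-TQ}$, with $f=e^{-V_j}$ and $Q(y)=e^y-x-x(y-\log x)$. The normalizing integral is at least $cT^{-1/2}$ for $T\ge1$. On $|y-\log x|\le1$ the function $V_j'$ is bounded. Elsewhere $Q\ge c'$, so this region contributes at most $c^{-1}T^{1/2}e^{-c'T}\int|f'|$ to $\int|V_j'|q_x$. Since $\int|f'|=2\max f<\infty$, we get $\int|V_j'|q_x=O(1)$. ∎

### 3.2. Asymptotic equivalence

**Theorem 1.** *Assume B1, and put $\Delta_j(T)=m_{jT}(\lambda_j)-\lambda_j$.*

*(i) Equivalence at $\lambda$, strong equivalence at $\lambda$, and the condition $T\sum_j\Delta_j(T)^2\to0$ are equivalent.*

*(ii) They hold for every positive summable $\lambda$ if and only if*

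$$\sup_jV_j'(y_0)<\infty\quad\text{for some } y_0\in\mathbb R, \tag{4}$$

*and*

$$\lim_{J\to\infty}\limsup_{T\to\infty}\ T\sum_{j>J}m_{jT}(0)^2=0. \tag{5}$$

**Proof.** (i) Let $e_j=\tilde\lambda_{jT}-\hat\lambda_{jT}-\Delta_j$. By Lemma 2, $|e_j|\le|\hat\lambda_{jT}-\lambda_j|$, so $TEe_j^2\le\lambda_j$.

Fix $j$. On the event $\hat\lambda_{jT}\in[\lambda_j/2,2\lambda_j]$, Lemma 2 gives $e_j=O(1/T)$ uniformly. Off this event, $e_j^2\le4\lambda_j^{-2}(\hat\lambda_{jT}-\lambda_j)^4$, which has expectation $O(T^{-2})$. Thus $TEe_j^2\to0$, and (2) holds because $\Delta_j=O(1/T)$. By dominated convergence, $T\sum_jEe_j^2\to0$. Minkowski's inequality and Lemma 1 give (i).

(ii) *Sufficiency.* Let $b=e^{y_0}$, and let $B\ge1$ bound the supremum in (4). If a variable $U\ge0$ has $EU\le b/2$, then $U\le2(U-EU)$ on $\{U>b\}$. Consequently,

$$E(U\mid U\le b)\ge EU-E(U1_{U>b})\ge EU-2\sqrt{\operatorname{Var}U}. \tag{6}$$

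We claim that $\Delta_j\ge-(\sqrt B+2)\sqrt{\lambda_j/T}$ whenever $\lambda_j\le b/2$. If $T\lambda_j\le B$, this follows from $\Delta_j\ge-\lambda_j$. Otherwise, let $U$ be Gamma with shape $T\lambda_j-B$ and rate $T$. The ratio of $q_{\lambda_j}$ to the density of $\log U$ is proportional to $e^{By-V_j(y)}$, which is nondecreasing on $(-\infty,y_0]$. Conditioning on this half-line lowers the posterior mean. Hence

$$m_{jT}(\lambda_j)\ge E(U\mid U\le b)\ge\lambda_j-B/T-2\sqrt{\lambda_j/T},$$

and the claim follows from $B/T\le\sqrt{B\lambda_j/T}$.

Lemma 2 also gives $\Delta_j\le m_{jT}(0)$. So, for all large $j$ and all $T$,

$$T\Delta_j^2\le Tm_{jT}(0)^2+(\sqrt B+2)^2\lambda_j .$$

Since $T\Delta_j^2\to0$ for each $j$, (5) implies the condition in (i).

*Necessity.* Components not specified below are set to $\lambda_j=2^{-j}$.

If (4) fails, choose $j_1<j_2<\cdots$ with $V_{j_k}'(\log2^{-k-2})\ge2\cdot8^k+2$. Take $\lambda_{j_k}=2^{-k}$ and $T=8^k$. For $j=j_k$, the function $\log q_{\lambda_j}$ has slope at most $-2$ to the right of $\log(\lambda_j/4)$. Comparison with an exponential law of rate 2 on this half-line gives $m_{jT}(\lambda_j)\le\lambda_j/2$. Hence $T\Delta_j^2\ge2^k/4$, and equivalence fails.

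If (5) fails, there are $\eta>0$, times $T_k\to\infty$ and disjoint finite sets $I_k$ with $T_k\sum_{j\in I_k}m_{jT_k}(0)^2\ge\eta$. For $j\in I_k$, take $\lambda_j=\min\{2^{-j},m_{jT_k}(0)/2\}$. Then $\Delta_j(T_k)\ge m_{jT_k}(0)/2$, and equivalence fails again. ∎

**Remark 1.** For Gamma priors with shape $a_j$ and rate $b_j$, we have $V_j'(y)=b_je^y-a_j$ and $m_{jT}(0)=a_j/(b_j+T)$. Condition (5) forces $\sum_ja_j^2/(b_j+T)^2<\infty$ for some $T$. Then $a_j=o(b_j+T)$, and (4) forces $(b_j)$ to be bounded. It follows that equivalence holds at every $\lambda$ exactly when

$$\sup_jb_j<\infty\quad\text{and}\quad\sum_ja_j^2<\infty .$$

Theorem 1 of [4] assumes $\sup_jb_j<\infty$ and $\sum_ja_j<\infty$.

## 4. Estimation of the mean of an $H$ valued Gaussian random variable

Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(\theta,C)$ in a real separable Hilbert space $H$. The operator $C=\sum_j\lambda_jv_j\otimes v_j$ is known, $(v_j)$ is an orthonormal basis, $\lambda_j>0$ and $\operatorname{Tr}C=\sum_j\lambda_j<\infty$. The classical estimator is $\bar X_n$, and $w_j=\lambda_j$.

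### 4.1. The finite-dimensional case

Let $\mu$ be any probability measure on $\mathbb R^d$, let $F(r)=\mu(|u|\le r)$, and let $Z$ be standard normal. Define

$$M(z)=\frac{\int u\,e^{\langle z,u\rangle-|u|^2/2}\mu(du)}{\int e^{\langle z,u\rangle-|u|^2/2}\mu(du)},\qquad \varrho_a=\sup\{r>0:F(2r)>3e^{ar^2}F(r)\}.$$

The radii $\varrho_1$ and $\varrho_2$ are finite, because $F(r)\to1$.

**Lemma 3.** *(i) For every $d$ and $z$, $|M(z)|^2\le168|z|^2+144\varrho_1^2+243$.*

*(ii) If $d=1$, then $\varrho_2^2\le3+13\,EM(Z)^2$.*

**Proof.** (i) Put $s=\varrho_1+1$. Given $t\ge2s$, choose $k$ with $t2^{-k}\in[s,2s)$. The radii $t/2,\dots,t/2^k$ all exceed $\varrho_1$, so

$$F(t)\le3^k\exp\Big(t^2\sum_{i\ge1}4^{-i}\Big)F(2s).$$

Since $3^k\le4^k\le t^2$, we obtain

$$F(t)\le(1+t^2e^{t^2/3})F(2s)\quad\text{for all } t\ge0. \tag{7}$$

In particular $F(2s)>0$, and

$$\int e^{-5|u|^2/12}\mu(du)=\frac56\int_0^\infty te^{-5t^2/12}F(t)\,dt\le61F(2s).$$

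Restricting the integral to $|u|\le2s$ shows that the denominator of $M(z)$ is at least $F(2s)e^{-|z|^2-3s^2}$. Jensen's inequality and $\langle z,u\rangle\le6|z|^2+|u|^2/24$ now give

$$e^{|M(z)|^2/24}\le\frac{e^{6|z|^2}\int e^{-5|u|^2/12}\mu(du)}{F(2s)e^{-|z|^2-3s^2}}\le61e^{7|z|^2+3s^2}.$$

Finally, use $s^2\le2\varrho_1^2+2$ and $24\log61<99$.

(ii) Let $\nu$ be the probability measure proportional to $e^{-u^2/2}\mu(du)$, and let $\Phi(z)=\log\int e^{zu}\nu(du)$. Then $\Phi(0)=0$, and $M=\Phi'$ is nondecreasing.

Suppose that $F(2r)>3e^{2r^2}F(r)$. Then $\nu(|u|\le r)\le F(r)/(e^{-2r^2}F(2r))<1/3$. Hence

$$e^{\Phi(1)}+e^{\Phi(-1)}\ge\int e^{|u|}\nu(du)\ge\tfrac23e^r .$$

By convexity, $\Phi(1)\le M(1)$ and $\Phi(-1)\le-M(-1)$. Thus $\max\{M(1),-M(-1)\}\ge r-\log3$. Since $M$ is monotone,

$$EM(Z)^2\ge P(Z\ge1)\,(r-\log3)_+^2 .$$

The assertion follows from $P(Z\ge1)>0.158$ and $r^2\le2(\log3)^2+2(r-\log3)_+^2$. ∎

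We call $\pi_j$ *locally uniform at $\theta_j$* if $F_j(r)>0$ for all $r>0$ and

$$\lim_{r\downarrow0}\frac{\pi_j([\theta_j+ra,\theta_j+rb])}{F_j(r)}=\frac{b-a}2\quad\text{for all } a<b .$$

This holds, for instance, if $\pi_j$ has a density that is continuous and positive at $\theta_j$. The next lemma is an analogue, for posterior means, of Hartigan's theorem [12].

**Lemma 4.** *For each $j$, $nE(\tilde\theta_{jn}-\bar X_{nj})^2\to0$ if and only if $\pi_j$ is locally uniform at $\theta_j$. In that case $\rho_j(n)=0$ for all large $n$.*

**Proof.** Put $\epsilon_n=\sqrt{\lambda_j/n}$, and let $\mu_n$ be the image of $\pi_j$ under $u\mapsto(u-\theta_j)/\epsilon_n$. Define $M_n,\nu_n,\Phi_n,\varrho_a$ from $\mu_n$ as above. With $Z=(\bar X_{nj}-\theta_j)/\epsilon_n$, we have

$$\tilde\theta_{jn}-\theta_j=\epsilon_nM_n(Z),\qquad\rho_j(n)=\epsilon_n\varrho_1,\qquad\rho_j(2n)=\epsilon_n\varrho_2. \tag{8}$$

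Assume local uniformity. For some $r_0>0$, the ratio $F_j(2r)/F_j(r)$ is at most 3 when $r\le r_0$. It is at most $1/F_j(r_0)$ when $r>r_0$. Thus $\rho_j(n)=0$ for large $n$.

The measures $\mu_n/F_j(\epsilon_n)$ converge vaguely to half of Lebesgue measure. By (7), for large $n$ they give $[-t,t]$ mass at most $3(1+t^2e^{t^2/3})$. The tails of the two integrals defining $M_n(z)$, so normalized, are therefore uniformly small. Hence $M_n(z)\to z$ for every $z$. Lemma 3(i) and dominated convergence give $E(M_n(Z)-Z)^2\to0$.

Conversely, suppose that $E(M_n(Z)-Z)^2\to0$. Then $\Phi_n(z)=\int_0^zM_n\to z^2/2$ for every $z$. By the continuity theorem for moment generating functions, $\nu_n\to\mathcal N(0,1)$ weakly. With $c_n=\int e^{-u^2/2}\mu_n(du)$, this gives

$$\frac{\mu_n([a,b])}{c_n}=\int_{[a,b]}e^{u^2/2}\nu_n(du)\to\frac{b-a}{\sqrt{2\pi}} .$$

This is local uniformity along $r=\epsilon_n$. Since $\epsilon_{n+1}/\epsilon_n\to1$, intermediate values of $r$ are handled by enclosing $[a,b]$ between slightly smaller and slightly larger intervals. ∎

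### 4.2. The functional mean under arbitrary componentwise priors

**Theorem 2.** *Let $\theta\in H$, let the $\pi_j$ be arbitrary probability measures on $\mathbb R$, and define $\rho_j(n)$ by (1).*

*(i) For every $n\ge1$,*

$$\frac1{13}\sum_j\rho_j(2n)^2-\frac{3\operatorname{Tr}C}{13n}\ \le\ E\|\tilde\theta_n-\theta\|^2\ \le\ 144\sum_j\rho_j(n)^2+\frac{411\operatorname{Tr}C}n .$$

*(ii) The estimators $\tilde\theta_n$ and $\bar X_n$ are strongly equivalent at $\theta$ if and only if every $\pi_j$ is locally uniform at $\theta_j$ and*

$$n\sum_j\rho_j(n)^2\to0. \tag{9}$$

*(iii) Suppose that every $\pi_j$ is locally uniform at $\theta_j$, and let $L=\limsup_nn\sum_j\rho_j(n)^2$. Then $L/26\le\mathcal E\le144L$. For such priors, (9) is also necessary and sufficient for $nE\|\tilde\theta_n-\theta\|^2\to\operatorname{Tr}C$.*

**Proof.** By Lemma 3 and (8), for all $j$ and $n$,

$$\frac{n\rho_j(2n)^2-3\lambda_j}{13}\le nE(\tilde\theta_{jn}-\theta_j)^2\le144\,n\rho_j(n)^2+411\lambda_j. \tag{10}$$

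Summing over $j$ proves (i).

Under local uniformity, Lemma 4 gives (2). It also shows that deleting finitely many indices does not change $L$. Since $\rho_j(n)$ is nonincreasing in $n$, we have $\limsup_nn\sum_{j>J}\rho_j(2n)^2=L/2$ for every $J$. Summing (10) over $j>J$ and applying Lemma 1 proves (iii) and the sufficiency in (ii).

Finally, strong equivalence implies (2). It therefore implies local uniformity, by Lemma 4, and then (9), by (iii). ∎

**Corollary 1.** *Suppose that every $\pi_j$ is locally uniform at $\theta_j$, and let $D_j=\sup_{r>0}F_j(2r)/F_j(r)$. If $\sum_j\lambda_j\log D_j<\infty$, strong equivalence holds at $\theta$.*

**Proof.** By (1), $n\rho_j(n)^2\le\lambda_j\log D_j$. Lemma 4 and dominated convergence give (9). ∎

**Remark 2.** In the setting of [7, Section 3], $\pi_j$ has density $\sigma_j^{-1}h(\cdot/\sigma_j)$, where $h\le c'$ everywhere and $h\ge c$ on $(-\tau,\tau)$. Moreover $|\theta_j|\le\tau'\sigma_j$, with $\tau'<\tau$. Then

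$$F_j(2r)\le\min(1,4c'r/\sigma_j),\qquad F_j(r)\ge2c\min(r/\sigma_j,\tau-\tau'),$$

so $\sup_jD_j<\infty$. Corollary 1 requires only that $\log D_j$ be summable against $\lambda_j$, and needs no moment of the prior.

To bound $\rho_j(n)$ from below, we shall use the following consequence of (1), obtained by considering $r=x/2$ and $r=x$:

$$F_j(2x)>9e^{2nx^2/\lambda_j}F_j(x/2)\quad\Longrightarrow\quad\rho_j(n)\ge x/2. \tag{11}$$

### 4.3. Scale families of priors

**Assumption B2.** The prior $\pi_j$ has density $\sigma_j^{-1}h(\cdot/\sigma_j)$, where $h=h(0)e^{-V}$ is even, positive, continuous, and nonincreasing on $[0,\infty)$. For some $A,\alpha>0$ and all $t>0$,

$$V(2t)\le A(1+V(t)),\qquad h(t)\le At^{-1-\alpha}.$$

All Student densities satisfy B2, as do the densities proportional to $e^{-|t|^p/p}$, $p>0$. Under B2 the priors are locally uniform everywhere, so the two kinds of equivalence coincide.

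**Theorem 3.** *Under B2, equivalence holds at any $\theta\in H$ such that*

$$\sum_j\lambda_jV(\theta_j/\sigma_j)<\infty. \tag{12}$$

*It holds at every $\theta\in H$ if and only if (12) holds for every $\theta\in H$. In particular:*

| Growth of $V$ as $t\to\infty$ | Equivalence holds on all of $H$ if and only if |
|---|---|
| $V(t)\asymp t^p$, $p\ge2$ | $\sup_j\lambda_j/\sigma_j^p<\infty$ |
| $V(t)\asymp t^p$, $0<p<2$ | $\sum_j\lambda_j(\lambda_j/\sigma_j^2)^{p/(2-p)}<\infty$ |
| $V(t)\asymp(\log t)^\gamma$, $\gamma\ge1$ | $\sum_j\lambda_j\log^\gamma(1+\lambda_j/\sigma_j^2)<\infty$ |

**Proof.** Put $x=|\theta_j|$ and $t=x/\sigma_j$. If $r\le x$, then $F_j(2r)\le4rh(0)/\sigma_j$ and $F_j(r)\ge rh(t)/\sigma_j$. If $r>x$, symmetry and unimodality give

$$F_j(2r)\le\pi_j([-2r,2r])\le4\pi_j([0,r])\le4F_j(r).$$

So $D_j\le4e^{V(t)}$, and Corollary 1 proves the first assertion.

We next show that there is a constant $K$, depending only on $h$, such that

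$$V(\theta_j/\sigma_j)\ge K(1+n\theta_j^2/\lambda_j)\quad\Longrightarrow\quad\rho_j(n)\ge|\theta_j|/2. \tag{13}$$

If $K>V(1)$, the hypothesis forces $t>1$, so $F_j(2x)\ge\int_{-1}^1h$. On the other hand, the two growth conditions in B2 give

$$F_j(x/2)\le t\,h(t/2)\le c'h(t/2)^{\alpha/(1+\alpha)}\le c'e^{-cV(t)} .$$

For $K$ large enough, (11) applies and proves (13).

Now suppose that (12) fails for some $\theta\in H$. Fix $n$, and take any $J$ such that $n\theta_j^2\le1$ for $j>J$. Let $S$ be the set of indices $j>J$ that satisfy the hypothesis of (13). The remaining indices $j>J$ contribute at most $K(\operatorname{Tr}C+n\|\theta\|^2)$ to the series (12). Hence $\sum_{j\in S}\lambda_jV(\theta_j/\sigma_j)=\infty$.

For $j\in S$, let $x_j$ be the largest $x\in[|\theta_j|,n^{-1/2}]$ with $V(x/\sigma_j)\ge K(1+nx^2/\lambda_j)$. Either $nx_j^2=1$, or this inequality is an equality at $x_j$. In the second case,

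$$Knx_j^2\ge\lambda_jV(\theta_j/\sigma_j)-K\lambda_j .$$

So either some term of $\sum_{j\in S}nx_j^2$ equals 1, or the series diverges. All its terms are at most 1. There is therefore a finite set $I\subset S$ with $1\le\sum_{j\in I}nx_j^2\le2$.

Carry out this construction for $n=2^k$, $k\ge1$, increasing $J$ so that the resulting sets $I_k$ are disjoint. Let $\theta^*_j=x_j$ on these sets, and $\theta^*_j=0$ elsewhere. Then $\|\theta^*\|^2\le\sum_k2^{1-k}<\infty$. At $\theta^*$, (13) gives $n\sum_j\rho_j(n)^2\ge1/4$ for every $n=2^k$. By Theorem 2, equivalence fails at $\theta^*$.

For the first two rows of the table, (12) says that $\sum_j\lambda_j\sigma_j^{-p}|\theta_j|^p<\infty$. This holds for all $\theta\in l^2$ exactly when $(\lambda_j\sigma_j^{-p})$ belongs to $l^\infty$ if $p\ge2$, or to $l^{2/(2-p)}$ if $p<2$. For the last row, necessity follows by taking $\theta_j=\sqrt{\lambda_j}$. Sufficiency follows from

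$$\log(1+|\theta_j|/\sigma_j)\le\log(1+|\theta_j|/\sqrt{\lambda_j})+\log(1+\sqrt{\lambda_j}/\sigma_j)$$

and the bound $\log^\gamma(1+t)\le c(1+t^2)$. ∎

For Gaussian priors, Assumption A1 of [4] asks that $\lambda_j/\sigma_j^2$ be bounded above and away from zero. The first row shows that the upper bound alone is necessary and sufficient for equivalence on $H$.

### 4.4. Priors that do not depend on the eigenvalues

Fix the basis $(v_j)$. Let $\mathcal C$ be the set of trace class operators $\sum_j\lambda_jv_j\otimes v_j$ with $\lambda_1\ge\lambda_2\ge\cdots>0$.

Divide the indices into consecutive blocks $I_k$ of lengths $d_k=\lceil\log(k+1)\rceil$. Let $\Pi^*$ be the prior under which the blocks are independent, and block $k$ has density

$$p_k(u)=\frac{d+1}{\omega_d}\,\frac{s^2}{(s+|u|)^{d+2}},\qquad u\in\mathbb R^d,\quad d=d_k,\quad s=k^{-2}.$$

Here $\omega_d$ is the volume of the unit ball. Polar coordinates show that $\int p_k=1$ and $\int|u|p_k=d_k/k^2$. Hence $\Pi^*(H)=1$. The corresponding Bayes estimator consists of the posterior means of the blocks.

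**Theorem 4.** *(i) For every product prior $\bigotimes_j\pi_j$ concentrated on $H$, there are $C\in\mathcal C$ and $\theta\in H$ such that $\limsup_nnE\|\tilde\theta_n-\theta\|^2=\infty$.*

*(ii) Under $\Pi^*$, the Bayes estimator is strongly equivalent to $\bar X_n$ for every $C\in\mathcal C$ and every $\theta\in H$.*

**Proof.** (i) By the three-series theorem, $\tau_J=\sum_{j>J}\int\min(u^2,1)\,\pi_j(du)$ tends to zero. Put $n_k=4^k$. Choose $J_1<J_2<\cdots$ so that $N_k=J_{k+1}-J_k$ is nondecreasing and

$$\eta_k:=2^{k+3}\tau_{J_k}<e^{-2n_k}/18 .$$

Set $\lambda_j=1$ for $j\le J_1$, and $\lambda_j=2^{-k}/N_k$ for $J_k<j\le J_{k+1}$. Take $\theta_j=\sqrt{\lambda_j}$. Then $C\in\mathcal C$ and $\theta\in H$.

By Markov's inequality,

$$\sum_{J_k<j\le J_{k+1}}\pi_j(|u|\ge\theta_j/2)\le N_k\eta_k/2 .$$

So at least half of these indices satisfy $F_j(\theta_j/2)\le\eta_k$ and $F_j(2\theta_j)\ge1/2$. For them, (11) gives $\rho_j(n_k)\ge\theta_j/2$. Hence $n_k\sum_j\rho_j(n_k)^2\ge2^k/8$. Apply Theorem 2(i) with $n=n_k/2$.

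(ii) Consider block $k$, with prior $P_k$ and true value $\vartheta\in\mathbb R^d$. Let $\Lambda_k=\max_{j\in I_k}\lambda_j$, and put

$$W=\Big\{u:\sum_{j\in I_k}u_j^2/\lambda_j\le1\Big\},\qquad D=\sup_{r>0}\frac{P_k(\vartheta+2rW)}{P_k(\vartheta+rW)} .$$

Apply Lemma 3(i) to the image of $P_k$ under $u_j\mapsto\sqrt{n/\lambda_j}\,(u_j-\theta_j)$. For this measure $\varrho_1^2\le\log D$. Therefore, for every $n$,

$$n\sum_{j\in I_k}E(\tilde\theta_{jn}-\theta_j)^2\le\Lambda_k(411d_k+144\log D). \tag{14}$$

Put $\ell=1+|\vartheta|/s$. Then $\log\ell\le cd_k$, where $c$ depends only on $\|\theta\|$. We have $\ell^{-d-2}\le p_k(\vartheta+u)/p_k(u)\le\ell^{d+2}$ and $p_k(2u)\le p_k(u)$. These inequalities give $D\le2^d\ell^{2d+4}$. Thus $\log D\le cd_k^2$ for every block.

Call the block *balanced* if $\min_{j\in I_k}\lambda_j\ge\Lambda_k/4$. In that case, with $B$ denoting Euclidean balls,

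$$D\le\sup_{R>0}\frac{P_k(B(\vartheta,4R))}{P_k(B(\vartheta,R))}.$$

If $R\le s\ell/8$, then $s+|u|\in[s\ell/2,3s\ell/2]$ on the larger ball, so the ratio is at most $4^d3^{d+2}$. If $R>s\ell/8$, the denominator is at least

$$(d+1)(s\ell/8)^d\,s^2\,(9s\ell/8)^{-d-2}\ge9^{-d}\ell^{-2}.$$

Thus $D\le9\cdot12^d\ell^2$, and $\log D\le cd_k$ for balanced blocks.

We now show that the right side of (14) is summable in $k$. For the balanced blocks, this follows from

$$\Lambda_{k+1}d_{k+1}\le2\Lambda_{k+1}d_k\le2\sum_{j\in I_k}\lambda_j .$$

Let $k_1<k_2<\cdots$ index the other blocks. Monotonicity of the eigenvalues gives both $\Lambda_{k_i}\le4^{1-i}\lambda_1$ and $\Lambda_{k_i}\le\operatorname{Tr}C/k_i$. Taking the geometric mean,

$$\Lambda_{k_i}d_{k_i}^2\le c\,2^{-i}k_i^{-1/2}d_{k_i}^2\le c'2^{-i},$$

which is summable too.

Finally, fix $k$. Since $p_k$ is bounded, continuous and positive, the rescaled posterior mean satisfies $M_n(z)\to z$ for every $z$. Lemma 3(i), with $\varrho_1^2\le\log D$, allows dominated convergence and yields (2). By (14) and (3), $\mathcal E=0$, and Lemma 1 completes the proof. ∎

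## 5. Estimation of the covariance operator eigenvalues

Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,C)$. The eigenvectors $v_j$ are known. The eigenvalues $\lambda_j$ are unknown, positive and summable, and are not assumed to be ordered. The loss is the squared Hilbert–Schmidt norm, which is the squared $l^2$ distance between eigenvalue sequences. The classical estimator is $\bar\lambda_{jn}=n^{-1}\sum_i\langle X_i,v_j\rangle^2$, and $w_j=2\lambda_j^2$.

Assume B1, and let $n\ge16$. The Bayes estimator is $\tilde\lambda_{jn}=m_{jn}(\bar\lambda_{jn})$, where now, for $x>0$,

$$q_x(y)\propto\exp\left\{-\tfrac n2(y+xe^{-y})-V_j(y)\right\},\qquad m_{jn}(x)=\int e^yq_x(y)\,dy .$$

For $a>0$, put $z_j(a)=\sup\{e^y:V_j'(y)\le-a\}$, with $\sup\emptyset=0$. This quantity is finite and nonincreasing in $a$.

**Theorem 5.** *Assume B1, and put $\Delta_j(n)=m_{jn}(\lambda_j)-\lambda_j$.*

*(i) Equivalence at $C$, strong equivalence at $C$, and the condition $n\sum_j\Delta_j(n)^2\to0$ are equivalent.*

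*(ii) They hold for every positive summable $(\lambda_j)$ if and only if (4) holds and*

$$\lim_{J\to\infty}\limsup_{a\to\infty}\ a\sum_{j>J}z_j(a)^2=0. \tag{15}$$

**Proof.** (i) By likelihood ratio comparison, $m_{jn}$ is nondecreasing. Under $q_x$, the variable $w=y-\log x$ has density proportional to $\exp\{-\frac n2(w+e^{-w})-V_j(w+\log x)\}$. Since $V_j$ is convex, the same comparison shows that $m_{jn}(x)/x$ is nonincreasing.

Hence $m_{jn}(x)-m_{jn}(\lambda_j)$ lies between $0$ and $(x-\lambda_j)m_{jn}(\lambda_j)/\lambda_j$. For $e_j=\tilde\lambda_{jn}-\bar\lambda_{jn}-\Delta_j$, this gives

$$|e_j|\le(1+|\Delta_j|/\lambda_j)\,|\bar\lambda_{jn}-\lambda_j|,\qquad nEe_j^2\le4\lambda_j^2+4\Delta_j^2. \tag{16}$$

Integrating the derivative of the log-concave function $e^yq_x(y)$ yields

$$(n-2)m_{jn}(x)=nx-2\int e^yV_j'q_x .$$

For fixed $j$ and $x$, the last integral is bounded in $n$. Indeed, the proof of Lemma 2 applies with $Q(y)=\frac12(y-\log x+xe^{-y}-1)$, because $e^{y-2Q(y)}\le ex$. So $m_{jn}(x)/x=1+O(1/n)$, and by monotonicity this is uniform on $[\lambda_j/2,2\lambda_j]$. Outside this interval, use (16) and the fourth moment, as in Theorem 1. We obtain (2), together with $n\Delta_j^2\to0$ for each $j$.

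Write $r_{jn}=nE(\tilde\lambda_{jn}-\bar\lambda_{jn})^2$. For $n\ge16$, (16) gives

$$r_{jn}\le3n\Delta_j^2+8\lambda_j^2,\qquad n\Delta_j^2\le4r_{jn}+16\lambda_j^2 .$$

Both $r_{jn}$ and $n\Delta_j^2$ tend to zero for each $j$. Hence $\sum_jr_{jn}\to0$ if and only if $n\sum_j\Delta_j^2\to0$, and Lemma 1 proves (i).

(ii) *Sufficiency.* We compare the posterior with $U=nx/\chi^2_k$, for real $k>4$. The density of $\log U$ is proportional to $\exp\{-(ky+nxe^{-y})/2\}$, and

$$EU=\frac{nx}{k-2},\qquad\operatorname{Var}U=\frac{2(EU)^2}{k-4}.$$

Take $b$ and $B$ as in the proof of Theorem 1, with $x=\lambda_j\le b/2$ and $k=n+2B$. Comparison on $(-\infty,y_0]$ and (6) give $\Delta_j\ge-c\lambda_j/\sqrt n$, where $c$ depends only on $B$.

Next, suppose that $V_j'(\log x)\ge-a$ for some $a\in[0,n/4]$, and take $k=n-2a$. Comparison on $[\log x,\infty)$ gives $m_{jn}(x)\le E(U\mid U\ge x)$. Also $P(U\ge x)\ge P(\chi_n^2\le n)\ge c'$. By the Cauchy–Schwarz inequality,

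$$m_{jn}(x)-x\le EU-x+\sqrt{\operatorname{Var}U/c'}\le cx\,(a/n+n^{-1/2}). \tag{17}$$

Let $A_j=\max\{0,-V_j'(\log\lambda_j)\}$. If $A_j\le n/4$, apply (17) with $x=\lambda_j$ and $a=A_j$. Otherwise $\lambda_j\le z_j(n/4)$. By right continuity of $V_j'$, (17) then applies with $x=z_j(n/4)$ and $a=n/4$, and gives $m_{jn}(\lambda_j)\le cz_j(n/4)$. Thus, whenever $\lambda_j\le b/2$,

$$n\Delta_j^2\le c\left\{\lambda_j^2+nz_j(n/4)^2+n^{-1}\lambda_j^2\min(A_j,n)^2\right\}.$$

Given $\eta>0$, use (15) to choose $J$ and $a_0>0$ such that $a\sum_{j>J}z_j(a)^2\le\eta$ for all $a\ge a_0$. Since $A_j\ge a$ implies $\lambda_j\le z_j(a)$, for $n\ge a_0$ we have

$$\sum_{j>J}\lambda_j^2\min(A_j,n)^2\le a_0^2\sum_j\lambda_j^2+\int_{a_0}^n2a\sum_{j>J}z_j(a)^2\,da\le a_0^2\sum_j\lambda_j^2+2n\eta .$$

Hence $\limsup_nn\sum_j\Delta_j^2\le c(\sum_{j>J}\lambda_j^2+6\eta)$ for all large $J$. Let $J\to\infty$, and then $\eta\to0$.

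*Necessity.* If (4) fails, take the same $j_k$ and $\lambda$ as in the proof of Theorem 1, with $n=8^k$. For $j=j_k$, the slope of $\log q_{\lambda_j}$ to the right of $\log(\lambda_j/4)$ is at most $2n-V_j'\le-2$. As before, $n\Delta_j^2\ge2^k/4$.

If (15) fails, there are $\eta>0$, integers $n_k\to\infty$ and disjoint finite sets $I_k$ with $n_k\sum_{j\in I_k}z_j(n_k)^2\ge\eta$, all terms being positive. To the left of $\log z_j(n)$, the slope of $\log q_x$ is at least $n/2\ge1$. Comparison with a reflected exponential law of rate 1 gives $m_{jn}(x)\ge z_j(n)/2$ for all $x$. Take $\lambda_j=\min\{2^{-j},z_j(n_k)/4\}$ on $I_k$, and $\lambda_j=2^{-j}$ elsewhere. Then $n_k\sum_j\Delta_j(n_k)^2\ge\eta/16$, and equivalence fails. ∎

**Remark 3.** In [4], $1/(2\lambda_j)$ has a Gamma prior with shape $g_j>2$ and rate $\beta_j$. Then $V_j'(y)=g_j-\beta_je^{-y}/2$ and $z_j(a)=\beta_j/(2g_j+2a)$. Arguing as in Remark 1, equivalence holds for every $(\lambda_j)$ exactly when

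$$\sup_jg_j<\infty\quad\text{and}\quad\sum_j\beta_j^2<\infty .$$

Theorem 4 of [4] asserts equivalence under the condition $\beta_j\le(2g_j-1)\lambda_j$. This bounds

$$\Delta_j(n)=\frac{\beta_j-2(g_j-1)\lambda_j}{n+2(g_j-1)}$$

only from above, and it is not sufficient. It is satisfied by $\beta_j=\lambda_j=2^{-j}$ and $g_j=1+8^j/2$. For this choice and $n=8^j$, we get $n\Delta_j(n)^2=2^j(1-8^{-j})^2/4\to\infty$.

## 6. Examples

### 6.1. Half-Cauchy priors on Poisson intensities

Let $\pi_j$ have density proportional to $(s_j^2+u^2)^{-1}$ on $(0,\infty)$. Then B1 holds and $V_j'\le1$. If $Ts_j>1$, likelihood ratio comparison gives $m_{jT}(0)\le1/T$. If $Ts_j\le1$, then

$$m_{jT}(0)^2\le\frac{\int_0^\infty u^2e^{-Tu}(s_j^2+u^2)^{-1}du}{\int_0^{s_j}e^{-Tu}(s_j^2+u^2)^{-1}du}\le\frac{2es_j}T .$$

In both cases $Tm_{jT}(0)^2\le2es_j$. By Theorem 1, any summable sequence of scales gives strong equivalence at every positive summable intensity.

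### 6.2. Gaussian mean with polynomially decaying eigenvalues

Let $\lambda_j=j^{-a}$ and $\sigma_j^2=j^{-b}$, with $a,b>1$. By Theorem 3, equivalence holds on all of $H$ exactly when $b\le a$ for Gaussian priors, and exactly when $b<2a-1$ for Laplace priors. For Student priors it holds for all $a$ and $b$.

### 6.3. Heavy-tailed priors in white noise

Suppose that $f_j+n^{-1/2}Z_j$, $j\ge1$, are observed, with $Z_j$ independent standard normal. The loss in the space $H(\delta)$ of [7, 14], where $\delta>1/2$, weights the squared errors by $\lambda_j=j^{-1}\log^{-2\delta}(j+1)$. This is the model of Section 4, with $\theta_j=\sqrt{\lambda_j}f_j$.

Give $f_j$ a Student prior with scale $s_j=e^{-(\log j)^2}$, as in [1]. Then $\lambda_j/\sigma_j^2=s_j^{-2}$. By Theorem 3, equivalence holds on all of $H(\delta)$ if and only if $\sum_j\lambda_j\log^2j<\infty$, that is, if and only if $\delta>3/2$.

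The threshold is the same if only rapidly decreasing sequences $(f_j)$ are considered. Take $f_1=f_2=0$, and $f_j=\exp(-2^{3k/2})$ for $2^k\le\log j<2^{k+1}$, $k\ge0$. This sequence decays faster than any power of $j$. On the $k$th range, $V(f_j/s_j)\ge c4^k$ for large $k$. So (13) applies there with $n_k=\lfloor c4^k/(2Kf_j^2)\rfloor$, and

$$n_k\sum_j\rho_j(n_k)^2\ge c'4^k\sum_{2^k\le\log j<2^{k+1}}\lambda_j\asymp2^{k(3-2\delta)} .$$

By Theorem 2, equivalence fails at this $f$ when $1/2<\delta\le3/2$. When $\delta<3/2$, the risk is not even $O(1/n)$.

## 7. Final comments

For the Gaussian mean, Theorem 2 characterizes strong equivalence with no restriction on the componentwise priors. In the Poisson and covariance models, our characterizations use Assumption B1, and we do not obtain criteria for arbitrary priors there.

The eigenvectors are known throughout. In Theorem 4 it is the prior that does not depend on the eigenvalues, which still enter the estimator through the likelihood. Finally, all the results concern the quadratic risk of the posterior mean. The limiting shape of the posterior distribution, studied in [1, 7, 14], is not addressed.
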